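\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An Elementary Derivation of Distributional Shapley Values\\ for Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distributional Shapley value (DShapley) measures how much a data point helps a learning algorithm when the rest of the training set is random. For least squares with Gaussian inputs, Kwon, Rivas and Zou reduced it to a sum of one-dimensional Chi-squared expectations. Their proof combines a rank-one update of the estimator with the distribution theory of Wishart matrices. We give a one-page proof that needs neither. In suitable coordinates, orthogonal projections solve the normal equations one coefficient at a time, and the formula follows from the second moments of these coefficients. As in the original theorem, the noise is restricted only through its conditional mean and variance. We also correct the range of summation in the published statement, which is off by one.
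\end{abstract}

\section{Introduction}
Deciding what a training example is worth is a basic question in machine learning. Data Shapley \citep{ghorbani2019,jia2019} answers it by treating the examples as players in a cooperative game \citep{shapley1953}. The distributional Shapley value (DShapley) of \citet{ghorbani2020} averages this answer over random datasets, so that the value of a point no longer depends on one particular sample.

Evaluating DShapley from its definition means refitting a model many times, which makes exact formulas valuable. The main such formula is Theorem~2 of \citet{kwon2021}. It concerns least squares with Gaussian inputs, and it expresses the value of a point through its error and its Mahalanobis distance.

Their proof has two stages. The first updates the estimator by the Sherman--Morrison formula and evaluates a quadratic term and a cross term. This leaves two expectations of ratios involving $W^{-1}$ and $W^{-2}$, for a Wishart matrix $W$. The second stage factors $W$ into triangular matrices, inverts it in blocks, and applies two theorems on matrix variate distributions \citep[Theorems 3.3.5 and 3.3.28]{gupta1999}. A single fraction emerges once the two expectations are recombined.

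This paper reaches that fraction directly. \textbf{A simpler proof:} we observe that the fraction is the mean squared error of one regression coefficient, namely the one in the direction of the point being valued. The other coefficients see the error of this one as extra noise. The argument uses only the normal equations and two textbook facts about Gaussian vectors. \textbf{A corrected statement:} the published sum runs from $q$ to $m$, whereas it should run from $q-1$ to $m-1$. We prove the corrected identity under the original hypotheses, give its additive constant explicitly, and show that the printed range cannot hold. The sub-Gaussian bounds and the density estimation formula of \citet{kwon2021} are separate results, which we do not treat.

\paragraph{Related works}
The proof of \citet{kwon2021} is the only earlier proof of the formula that we know. Later work has studied other weightings of marginal contributions \citep{kwon2022}, their decay with the sample size, including for least squares \citep{covert2024}, and large-sample limits of Shapley values \citep{tamine2026,liu2026}.

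Our tools are classical. We whiten the inputs and rotate the valued point onto a coordinate axis as \citet{kwon2021} do. Isolating a coefficient by projecting out other regressors is the method of \citet{frisch1933} and \citet{lovell1963}. That the projected Gaussian column has Chi-squared squared length is a standard observation; recent uses appear in \citet{sellke2025} and \citet{brown2026}. The expected risk when no point is added is well known; see \citet{breiman1983}, where omitted Gaussian regressors also play the role of extra noise. What we contribute is to apply these tools to the sample that already contains the valued point, which makes both stages of the earlier proof unnecessary.

\section{Preliminaries}
\label{s:prelim}
Let $P$ be a data distribution and let $U$ be a real-valued utility function on finite datasets. If $B$ consists of $m-1$ points, the data Shapley value of a further point $z^*$ in $B\cup\{z^*\}$ is
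\[
\frac1m\sum_{n=0}^{m-1}\binom{m-1}{n}^{-1}\sum_{S\subseteq B,\ |S|=n}\big(U(S\cup\{z^*\})-U(S)\big).
\]
DShapley is the expectation of this quantity over $B\sim P^{m-1}$ \citep{ghorbani2020}. Write $S_n$ for a sample of $n$ independent points from $P$. Each subset in the inner sum is distributed as $S_n$, so DShapley equals
\begin{equation}
\nu(z^*;U,P,m)=\frac1m\sum_{n=0}^{m-1}\E\big[U(S_n\cup\{z^*\})-U(S_n)\big].
\label{eq:dshapley}
\end{equation}

We denote by $\chi^2_k$ the Chi-squared distribution with $k$ degrees of freedom. The two facts that we need are the following.
\begin{itemize}
\item[(F1)] The projections of a standard Gaussian vector onto fixed orthogonal subspaces are independent standard Gaussian vectors of those subspaces. In particular, the squared length of its projection onto a subspace of dimension $k$ has law $\chi^2_k$.
\item[(F2)] If $T\sim\chi^2_k$ and $k\ge3$, then $\E[1/T]=1/(k-2)$.
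\end{itemize}

\section{Distributional Shapley values for linear regression}
Sec.~\ref{s:risk} gives the expected risk of least squares on a random sample together with one fixed point. Sec.~\ref{s:main} turns this into the formula for DShapley, and Sec.~\ref{s:range} compares the formula with its published form. All proofs are in Appendix~\ref{s:proofs}.

\subsection{The risk of least squares with one fixed point}
\label{s:risk}
Let $P$ be the law of a pair $(X,Y)\in\mathbb{R}^p\times\mathbb{R}$. Our hypotheses are those of \citet[Theorem 2]{kwon2021}:
\begin{equation}
\E[Y\mid X]=X^T\beta,\qquad \mathrm{Var}(Y\mid X)=\sigma^2,\qquad X\sim\mathcal{N}_p(0,\Sigma_X),
\label{eq:model}
\end{equation}
with $\Sigma_X$ invertible. The noise $Y-X^T\beta$ need not be Gaussian or independent of $X$.

Let $\hat\beta_S$ be the least squares estimator on a dataset $S$. Its test error is
\[
\int(y-x^T\hat\beta_S)^2\,dP(x,y)=\sigma^2+R(S),\qquad
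R(S):=(\hat\beta_S-\beta)^T\Sigma_X(\hat\beta_S-\beta).
\]
Given a threshold $q\in\mathbb{N}$ and a real constant $C_{\mathrm{lin}}$, the utility is
\[
U_q(S):=\big(C_{\mathrm{lin}}-\sigma^2-R(S)\big)\,\mathbf{1}(|S|\ge q).
\]
Fix the point $z^*=(x^*,y^*)$ to be valued. Its error is $e^*:=y^*-x^{*T}\beta$, and its squared Mahalanobis distance is $D:=x^{*T}\Sigma_X^{-1}x^*$. For $n\ge p+2$, let $T_n\sim\chi^2_{n-p+1}$ and put
\[
g(t):=\frac{De^{*2}+t\sigma^2}{(D+t)^2},\qquad G_n:=\E[g(T_n)].
\]
Since $0\le g(t)\le\max(e^{*2},\sigma^2)/t$ for $t>0$, (F2) shows that $G_n$ is finite.

\begin{proposition}[Risk with one fixed point]
\label{prop:risk}
Under \eqref{eq:model}, for every $n\ge p+2$,
\[
\E\big[R(S_n\cup\{z^*\})\big]=G_n+(p-1)\,\frac{\sigma^2+G_n}{n-p}.
\]
\end{proposition}

Both terms have a direct meaning once the inputs are whitened. The first is the mean squared error of the coefficient in the direction of $x^*$. In that direction the sample supplies information $T_n$ and the fixed point supplies $D$. The second term comes from the other $p-1$ coefficients. Each has the mean squared error that it would have in a regression on $p-1$ Gaussian inputs with noise variance $\sigma^2+G_n$.

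\subsection{The value of a point under Gaussian inputs}
\label{s:main}
The terms $U(S_n)$ in \eqref{eq:dshapley} do not involve $z^*$, so they contribute only a constant. There is therefore no need to compare the estimators with and without $z^*$. Summing Proposition~\ref{prop:risk} over $n$ gives the main theorem.

\begin{theorem}[DShapley under Gaussian inputs; Kwon, Rivas and Zou, with the range corrected]
\label{thm:main}
Assume \eqref{eq:model}, let $m\ge q\ge p+3$, and set
\[
C_0:=\sigma^2\Bigg(1+\sum_{n=q-1}^{m-1}\frac{p-1}{n-p}-\sum_{n=q}^{m-1}\frac{p}{n-p-1}\Bigg).
\]
If $C_{\mathrm{lin}}=C_0$, then every point $z^*=(x^*,y^*)$ satisfies
\begin{equation}
\nu(z^*;U_q,P,m)=-\frac1m\sum_{n=q-1}^{m-1}\frac{n-1}{n-p}\,
\E\left[\frac{x^{*T}\Sigma_X^{-1}x^*\,e^{*2}+T_n\sigma^2}{(x^{*T}\Sigma_X^{-1}x^*+T_n)^2}\right].
\label{eq:main}
\end{equation}
For any other $C_{\mathrm{lin}}$, the same holds with $(C_{\mathrm{lin}}-C_0)/m$ added to the right side.
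\end{theorem}

If $m<q$, all utilities in \eqref{eq:dshapley} vanish and the sum in \eqref{eq:main} is empty, so \eqref{eq:main} holds trivially.

\subsection{Comparison with the published statement}
\label{s:range}
\citet{kwon2021} print \eqref{eq:main} with the same summand and the range $q\le n\le m$. The difference is an indexing slip. Steps 1 and 2 of their proof correctly obtain the factor $(|S|-1)/(|S|-p)$ and the law $\chi^2_{|S|-p+1}$, for a sample of size $|S|=j-1$. Step 3 then substitutes $j$ for $|S|$. With $j-1$ substituted instead, their calculation gives \eqref{eq:main}. The discrepancy cannot be absorbed into the constant.

\begin{proposition}[The published range]
\label{prop:range}
Under the hypotheses of Theorem~\ref{thm:main}, let $\tilde\nu(z^*)$ be the right side of \eqref{eq:main} with the sum taken over $q\le n\le m$. For a suitable $C_{\mathrm{lin}}$,
\[
\tilde\nu(z^*)=\frac{m+1}{m}\,\nu(z^*;U_{q+1},P,m+1)\qquad\text{for all }z^*.
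\]
However, there is no $C_{\mathrm{lin}}$ for which $\tilde\nu(z^*)=\nu(z^*;U_q,P,m)$ for all $z^*$.
\end{proposition}

The printed expression is thus a rescaled DShapley at neighboring parameters, and the qualitative conclusions drawn from it remain valid.

\paragraph{The sign of the constant}
\citet{kwon2021} introduce $C_{\mathrm{lin}}$ as a positive number. We allow any real value because \eqref{eq:main} forces $C_{\mathrm{lin}}=C_0$, and $C_0=-\sigma^2\log m+O(1)$ as $m\to\infty$ with $p$ and $q$ fixed. Positive constants are covered by the last sentence of Theorem~\ref{thm:main}.

\section{Concluding remarks}
Up to a constant, the DShapley of a point under Gaussian least squares is minus a weighted sum of mean squared errors of a single regression coefficient. Computing that coefficient from the normal equations proves the formula of Kwon, Rivas and Zou without any matrix distribution theory. Because Proposition~\ref{prop:risk} treats each sample size separately, it also evaluates any reweighting of the terms in \eqref{eq:dshapley}, such as the Beta weights of \citet{kwon2022}.

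\appendix
\section{Proofs}
\label{s:proofs}

\subsection{Proof of Proposition \ref{prop:risk}}
\begin{proof}
An invertible linear change of input coordinates leaves the least squares predictions unchanged, and it preserves $R$, $D$ and $e^*$. By whitening and then rotating, we may assume that
\[
\Sigma_X=I_p,\qquad x^*=(\sqrt D,0,\dots,0)^T.
\]
The columns $v_1,\dots,v_p\in\mathbb{R}^n$ of the design matrix $\mathbb{X}$ of $S_n$ are then independent standard Gaussian vectors. They are linearly independent almost surely. Given $\mathbb{X}$, the noise vector $\varepsilon\in\mathbb{R}^n$ of $S_n$ has mean zero and covariance $\sigma^2I_n$. With $\delta:=\hat\beta_{S_n\cup\{z^*\}}-\beta$, we have $R(S_n\cup\{z^*\})=\sum_{k=1}^p\delta_k^2$.

\medskip\noindent[Step 1] Solving for the coefficients.\\
Put $\rho:=\varepsilon-\sum_l\delta_lv_l$ and $V:=\mathrm{span}(v_2,\dots,v_p)$. The vector $\delta$ minimizes $\|\rho\|^2+(e^*-\sqrt D\,\delta_1)^2$, so the normal equations are
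\[
\ip{v_1}{\rho}=D\delta_1-\sqrt D\,e^*,\qquad \rho\perp V.
\]
For $1\le k\le p$, let $r_k$ be the component of $v_k$ orthogonal to $\mathrm{span}\{v_l: l\notin\{1,k\}\}$. Then $r_1\perp V$, while $v_1-r_1$ and $r_2,\dots,r_p$ lie in $V$. Hence $\ip{r_1}{\rho}=D\delta_1-\sqrt D\,e^*$, and $\ip{r_k}{\rho}=0$ for $k\ge2$. Inserting the definition of $\rho$ and using $\ip{r_k}{v_k}=\|r_k\|^2$ gives
\[
\delta_1=\frac{\ip{r_1}{\varepsilon}+\sqrt D\,e^*}{D+\|r_1\|^2},\qquad
\delta_k=\frac{\ip{r_k}{\varepsilon}-\delta_1\ip{r_k}{v_1}}{\|r_k\|^2}\quad(k\ge2).
\]

\medskip\noindent[Step 2] Averaging over the noise.\\
For $k\ge2$ we have $r_k\perp r_1$, so $\E[\delta_1\ip{r_k}{\varepsilon}\mid\mathbb{X}]=0$. Writing $\xi_k:=\ip{r_k}{v_1}/\|r_k\|$, we obtain
\[
\E[\delta_1^2\mid\mathbb{X}]=g(\|r_1\|^2),\qquad
\E[\delta_k^2\mid\mathbb{X}]=\frac{\sigma^2+\xi_k^2\,g(\|r_1\|^2)}{\|r_k\|^2}\quad(k\ge2).
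\]

\medskip\noindent[Step 3] Averaging over the inputs.\\
Condition on $v_2,\dots,v_p$, which fixes $V$ and $r_2,\dots,r_p$. Now $r_1$ is the projection of $v_1$ onto $V^\perp$, which has dimension $n-p+1$, and $\xi_k$ is the coordinate of $v_1$ along a unit vector in $V$. By (F1), they are conditionally independent, with $\|r_1\|^2\sim\chi^2_{n-p+1}$ and $\xi_k\sim\mathcal{N}(0,1)$. Therefore
\[
\E[\delta_1^2]=G_n,\qquad \E[\delta_k^2]=(\sigma^2+G_n)\,\E\big[\|r_k\|^{-2}\big]\quad(k\ge2).
\]
For $k\ge2$, the vector $r_k$ is the component of $v_k$ orthogonal to $p-2$ columns that are independent of $v_k$. Thus $\|r_k\|^2\sim\chi^2_{n-p+2}$ by (F1), and $\E[\|r_k\|^{-2}]=1/(n-p)$ by (F2). Summing over $k$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Proposition~\ref{prop:risk} can be written as
\[
\E\big[R(S_n\cup\{z^*\})\big]=\frac{n-1}{n-p}\,G_n+\frac{(p-1)\sigma^2}{n-p}.
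\]
A point with input zero does not change the least squares estimator, and for such a point $G_n=\sigma^2/(n-p-1)$ by (F2). The same identity therefore gives $\E[R(S_n)]=p\sigma^2/(n-p-1)$. Both formulas apply to every $n\ge q-1\ge p+2$. By \eqref{eq:dshapley},
\begin{align*}
m\,\nu(z^*;U_q,P,m)
&=C_{\mathrm{lin}}-\sigma^2-\sum_{n=q-1}^{m-1}\E\big[R(S_n\cup\{z^*\})\big]+\sum_{n=q}^{m-1}\E\big[R(S_n)\big]\\
&=C_{\mathrm{lin}}-C_0-\sum_{n=q-1}^{m-1}\frac{n-1}{n-p}\,G_n.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Proposition \ref{prop:range}}
\begin{proof}
The first claim is Theorem~\ref{thm:main} with $(q+1,m+1)$ in place of $(q,m)$. For the second, fix $x^*\ne0$, so that $D>0$, and let
\[
a_n:=\frac{n-1}{n-p}\,\E\big[(D+T_n)^{-2}\big].
\]
The first factor is positive and nonincreasing in $n$. The second is strictly decreasing, because $T_{n+1}$ is distributed as $T_n$ plus an independent $\chi^2_1$ variable. Hence $a_{q-1}>a_m$. For any $C_{\mathrm{lin}}$, Theorem~\ref{thm:main} gives
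\[
\tilde\nu(z^*)-\nu(z^*;U_q,P,m)=\frac{D\,(a_{q-1}-a_m)}{m}\,e^{*2}+c,
\]
where $c$ does not depend on $y^*$. The coefficient of $e^{*2}$ is positive, so the difference cannot vanish for all $y^*$.
\end{proof}

\end{document}
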